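# Sharp Conditions for the Consistency of Associative Classification based on Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We give necessary and sufficient conditions for the universal consistency of Associative Classification (AC) procedures based on decision lists, both with and without a grid. In particular, a self-tuning, polynomial-time greedy procedure is strongly universally consistent exactly when its minimum support tends to zero. It also satisfies a near-minimax oracle inequality against all partitions into boxes.

## 1 Introduction

Let $D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ be an i.i.d. sample with $X_i\in\mathbb R^d$ and $Y_i\in\{-1,+1\}$. An AC procedure turns $D_n$ into a classifier in two steps.

**Step 1.** Mine rules "if $X\in A$, then $Y=y$" whose empirical support is at least $s_n$.

**Step 2.** Arrange mined rules in a decision list [Rivest, 1987].

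Our starting point is Anonymous [n.d.], where each $A$ is a connected union of at most $K_n$ grid cells of volume $v_n$. Theorem 4.1 of that paper asserts strong consistency under

$$\text{(a) } K_nv_n\to0,\qquad \text{(b) } nv_n\to\infty,\qquad \text{(c) } s_n\to0 .$$

We improve on it in three ways.

- **Model 1 is the original procedure.** Given $v_n\to0$ and (b), it is universally consistent if and only if $s_n=O(v_n)$ and $s_n=o(K_nv_n)$. So (a) is not needed, while (c) is too weak and the earlier theorem requires correction.
- **Model 2 has no grid.** It uses arbitrary boxes and orders them by greedy covering. It is strongly universally consistent if $s_n\to0$ and $ns_n/\log n\to\infty$. For $d\ge4$, both conditions are necessary.
- **Model 3 adds a data-driven charge per rule.** Now (c) alone is necessary and sufficient, in every dimension. The excess risk relative to any $q$ disjoint boxes is bounded by their approximation error plus $O(\sqrt{q/n}\,\log n+qs_n)$.

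## 2 A generic AC procedure

**Step 1. Rule generation.** Fix a collection $\mathcal A$ of measurable sets. A rule is a pair $(A,y)$ with body $A\in\mathcal A$ and head $y\in\{-1,+1\}$. Its support is $\frac1n\#\{i:X_i\in A,\ Y_i=y\}$. Its confidence is the proportion of label $y$ among the sample points in $A$. Only rules with support at least $s_n\in[0,1]$ are mined.

**Step 2. Decision list.** Choose a sequence $(A_1,y_1),\dots,(A_T,y_T)$ of mined rules. The classifier $g_n$ returns the head of the first rule whose body contains $x$. If there is no such rule, it returns a majority label of the sample points that lie in no body.

The three models differ in $\mathcal A$ and in how the sequence is chosen.

## 3 Preliminaries for Analysis

Let $\mu$ be the law of $X$, let $\mu_n$ be the empirical measure, and put $f(x)=\mathbb E[Y\mid X=x]$. The norms of $L^2(\mu)$ and $L^2(\mu_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. Write $L(g)$ for the error probability of $g$ on a new observation and $L^*$ for the Bayes error. It is convenient to work with the gain and its empirical version,

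$$\Gamma(g)=\int fg\,d\mu=1-2L(g),\qquad \Gamma_n(g)=\frac1n\sum_iY_ig(X_i).$$

The largest possible gain is $\Gamma^*=\int|f|\,d\mu$.

- A procedure is *weakly consistent* for a distribution if $\mathbb EL(g_n)\to L^*$.
- It is *strongly universally consistent* if $L(g_n)\to L^*$ almost surely for every distribution.

A *box* is a product of $d$ intervals. Let $\mathbb S_n$ be the largest number of subsets that $\mathcal A$ cuts out of $n$ points, and set

$$\Lambda_n=\log(2n^2\mathbb S_n).$$

For boxes, $\mathbb S_n\le(n+1)^{2d}$, so $\Lambda_n=O(d\log n)$.

A *$q$-step function* is a function $\bar f=\sum_{j=1}^qa_j\mathbf 1_{C_j}$ with disjoint $C_j\in\mathcal A$ and $|a_j|\le1$. When $\mathcal A$ consists of all boxes, step functions approximate $f$ arbitrarily well in $L^2(\mu)$, because compactly supported continuous functions do.

Logarithms are natural. Tie-breaking rules and suprema over classes are assumed measurable.

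## 4 Model 1: Finite connected union

This is the procedure of Anonymous [n.d.] with cubic cells. There $v_n$ and $K_n$ are called $K_{1,n}$ and $K_{2,n}$.

**Step 1.** Divide $\mathbb R^d$ into grid cubes of side $h_n$ and volume $v_n=h_n^d$. The *sign* of a cell is its strict majority label, if it has one. Mine every face-connected union of at most $K_n\ge1$ cells of a common sign whose support, with that sign as head, is at least $s_n$.

**Step 2.** Order all mined rules so as to minimize the training error.

Call a cell *covered* if it belongs to a mined body. Whatever the order, $g_n$ gives each covered cell its sign and is constant on the remaining cells.

**Theorem 4.1.** *Let $v_n\to0$ and $nv_n\to\infty$. Model 1 is strongly universally consistent if*

*(i) $s_n=O(v_n)$, and*

*(ii) $s_n=o(K_nv_n)$.*

*If either condition fails, it is not weakly consistent for some distribution with a bounded density and $L^*=0$.*

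*Proof.* We treat sufficiency first and then the necessity of each condition.

**Part 1: sufficiency.** Put $\psi(B)=\int_Bf\,d\mu$ and $\psi_n(B)=\frac1n\sum_iY_i\mathbf 1[X_i\in B]$. With sums running over cells $c$, we have the standard histogram facts

$$E_n:=\sum_c|\psi_n(c)-\psi(c)|\to0\ \text{ a.s.},\qquad \sum_c|\psi(c)|\to\Gamma^* .$$

For the first, only $O(1/v_n)$ cells meet $[-a,a]^d$. Cauchy–Schwarz then gives $\mathbb EE_n\le O((nv_n)^{-1/2})+2\mu(\mathbb R^d\setminus[-a,a]^d)$ for each $a$, so $\mathbb EE_n\to0$. One observation changes $E_n$ by at most $2/n$, so McDiarmid's inequality and Borel–Cantelli give almost sure convergence. The second fact follows by approximating $f$ in $L^1(\mu)$ by a uniformly continuous function.

Let $U_n$ be the sum of $|\psi_n(c)|$ over uncovered cells. The default label contributes a nonnegative amount to $\Gamma_n(g_n)$, so

$$\Gamma(g_n)\ge\Gamma_n(g_n)-E_n\ge\sum_c|\psi(c)|-2E_n-U_n .$$

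It remains to show that $U_n\to0$ on the event $E_n\to0$.

Let $c_n(x)$ be the cell containing $x$ and put $p_n(x)=\psi_n(c_n(x))/v_n$. Let $\varphi$ be the Lebesgue density of the absolutely continuous part of $\psi$. By Lebesgue's differentiation theorem for measures, $\psi(c_n(x))/v_n\to\varphi(x)$ for Lebesgue-almost every $x$. The $L^1(dx)$ distance between this function and $p_n$ is $E_n$. Hence $p_n\to\varphi$ in Lebesgue measure on bounded sets. Translation is continuous in $L^1(dx)$, so for each fixed $j$,

$$p_n(\cdot+jh_ne_1)-p_n\to0\quad\text{in Lebesgue measure on bounded sets.}\tag{1}$$

Fix $\varepsilon>0$ and let $J_n=\max\{1,\lceil2s_n/(\varepsilon v_n)\rceil\}$. By (i), $J_n$ is bounded. By (ii), $J_n\le K_n$ for large $n$.

Suppose that $|p_n(x)|>\varepsilon$ and that $|p_n(x+jh_ne_1)-p_n(x)|\le\varepsilon/2$ for $0\le j<J_n$. Then the row of $J_n$ cells starting at $c_n(x)$ has a common sign and support at least $J_n\varepsilon v_n/2\ge s_n$. So $x$ is covered. By (1), the uncovered points of $Q=[-a-1,a+1]^d$ with $|p_n|>\varepsilon$ therefore have Lebesgue measure tending to zero.

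An uncovered cell has $|\psi_n(c)|\le s_n$, since otherwise it would be mined on its own. By (i), $|p_n|$ is thus uniformly bounded on uncovered cells. Also, for large $n$, cells not contained in $Q$ miss $[-a,a]^d$. Consequently

$$U_n\le\mu_n(\mathbb R^d\setminus[-a,a]^d)+\varepsilon\operatorname{vol}(Q)+o(1).$$

Letting $n\to\infty$, then $\varepsilon\to0$, and then $a\to\infty$ gives $U_n\to0$ almost surely.

**Part 2: necessity of (ii).** Suppose $s_n\ge aK_nv_n$ along a subsequence, with $a>0$. Let $X$ be uniform on a cube of volume $2/a$, and let $Y$ indicate which half of the cube contains $X$.

A union of at most $K_n$ cells has probability at most $s_n/2$. By Chernoff's bound, it is mined with probability at most $e^{-ns_n/6}$. A given cell lies in at most $(2d)^{2K_n}$ connected unions of this size, since each is traced out by a walk around a spanning tree. The cell is therefore covered with probability at most

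$$\big((2d)^2e^{-anv_n/6}\big)^{K_n}\to0 .$$

Thus $g_n$ is constant outside a set of vanishing expected mass. Along the subsequence $\mathbb EL(g_n)\to1/2$, whereas $L^*=0$.

**Part 3: necessity of (i).** Suppose $s_n/v_n\to\infty$ along a subsequence. Choose integers $w_n\to\infty$ with $w_n^dv_n/s_n\to0$. Call a cell of the $n$-th grid a *wall* if one of its integer coordinates is divisible by $w_n$. Walls occupy volume at most $d(1/w_n+h_n)$ in $[0,1]^d$. Thin the subsequence until these bounds sum to at most $1/4$.

Let $X$ be uniform on what remains of $[0,1]^d$ after all these walls are removed. Let $Y=+1$ exactly when the first coordinate is below $1/2$. Both labels have probability at least $1/4$.

For $n$ in the subsequence, walls contain no data and have no sign. Each mined body therefore lies in one compartment between walls. A compartment has probability at most $\frac43w_n^dv_n$. By Markov's inequality, it contains a mined body with probability at most $\frac43w_n^dv_n/s_n\to0$. As in Part 2, $\liminf\mathbb EL(g_n)\ge1/4$ along the subsequence. □

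**Remark 4.2.** The choice $K_n=1$, $v_n=n^{-1/2}$, $s_n=n^{-1/4}$ satisfies (a)–(c) but is not universally consistent. The earlier proof infers from $s_n\to0$ that the default region shrinks, and this step fails. In the other direction, $K_n=n$ with $s_n=v_n=n^{-1/2}$ violates (a) and is universally consistent.

## 5 Model 2: Greedy covering

This model drops the grid, the size limit and the common-sign requirement. Besides $s_n$ it has an optional charge $\kappa=\kappa_n\in[0,n]$ per rule.

**Step 1.** Mine all rules with a box as body and support at least $s_n$.

**Step 2.** Start with $R_1=\{1,\dots,n\}$. In round $t$, let

$$N_t(A)=\#\{i\in R_t:X_i\in A\},\qquad \Delta_t(A,y)=\sum_{i\in R_t,\ X_i\in A}yY_i .$$

A rule is *eligible* if $\Delta_t(A,y)>\kappa$ and it correctly classifies at least $ns_n$ points of $R_t$. Append an eligible rule that maximizes the score

$$\frac{\Delta_t(A,y)-\kappa}{N_t(A)},$$

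and delete the points in its body to obtain $R_{t+1}$. Stop when no rule is eligible.

For $\kappa=0$ this is the classical covering strategy, which takes the most confident rule on the data not yet covered. For fixed $d$ it runs in polynomial time.

Put $m=m_n=\max\{ns_n,\kappa_n,1\}$. Let $\beta_t\in(0,1]$ be the winning score in round $t\le T$, and set $\beta_{T+1}=0$. Let $t(i)$ be the round in which $i$ is deleted, with $t(i)=T+1$ if it never is. Each round deletes at least $m$ points, and the default is a majority vote. Hence

$$T\le n/m,\qquad n\Gamma_n(g_n)\ge\kappa T+\sum_i\beta_{t(i)}.\tag{2}$$

Moreover, for every $t\le T+1$ and every rule $(A,y)$,

$$N_t(A)\ge2m\ \text{ or }\ \Delta_t(A,y)\ge m\quad\Longrightarrow\quad\Delta_t(A,y)\le\beta_tN_t(A)+\kappa.\tag{3}$$

This is trivial if $\Delta_t(A,y)\le\kappa$. Otherwise the rule correctly classifies $(N_t+\Delta_t)/2\ge m$ remaining points. It is then eligible, so $t\le T$ and its score is at most $\beta_t$.

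**Theorem 5.1.** *Model 2 is strongly universally consistent, for every $d$ and every way of breaking ties, if*

*(i) $m_n/n\to0$, and*

*(ii) $m_n/\log n\to\infty$.*

*If $d\ge4$ and either condition fails, then weak consistency fails for some distribution and some way of breaking ties. If in addition $m_n\to\infty$, one distribution defeats every way of breaking ties.*

*Proof.* Part 1 proves sufficiency, Part 2 the necessity of (i), and Parts 3–5 the necessity of (ii).

**Part 1: sufficiency.** Fix a step function with $\|f-\bar f\|\le\varepsilon$ and apply Theorem 7.1 below. The failure probabilities are summable, and the last two terms of (7) tend to zero by (i) and (ii). Borel–Cantelli and the strong law give, almost surely,

$$\liminf\Gamma(g_n)\ge\int|\bar f|\,d\mu-\sqrt2\,\varepsilon\ge\Gamma^*-(1+\sqrt2)\varepsilon .$$

Now let $\varepsilon\to0$ along a sequence.

**Part 2: necessity of (i).** If $m_n\ge an$ along a subsequence, with $a>0$, then $T\le1/a$ there. Let $X$ be uniform on $J>2/a+1$ points of a coordinate axis, with alternating deterministic labels. A list of $T$ boxes changes value at most $2T$ times along the axis. Hence $L(g_n)\ge1/J$, while $L^*=0$.

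**Part 3: a condition that forces overfitting.** Suppose (ii) fails. Then there are a constant $C\ge1$ and a subsequence along which one of the following holds:

- $m_n\to\infty$ and $m_n\le\frac C2\log n$;
- $m_n\le C$.

Define the constants

$$\theta=\frac1{12C},\qquad\lambda=\frac1{3\theta^2},\qquad\varepsilon=\Big(\frac\theta{16}\Big)^2,\qquad\delta=\varepsilon^2 .$$

Let $Y$ be independent of $X$ with $\mathbb EY=\delta/2$. Then $L(g)-L^*=\frac\delta2\,\mu(g=-1)$. It suffices to keep $\mathbb E\mu(g_n=-1)$ away from zero for infinitely many $n$.

Say that $\mu$ has a *design at $n$* if there are $M$ disjoint sets of mass $1/M$, called sites, and a family of blocks of $b$ sites each, such that:

- (D1) $\lambda/2\le n/M\le\lambda$ and $m_n\le Cb$.
- (D2) The union of each block equals a box up to a $\mu$-null set.
- (D3) Every site lies in the same number $D$ of blocks. Two independent uniform blocks $H,H'$ through any given site satisfy $\mathbb E(3/2)^{|H\cap H'|}\le6$.

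We claim that a design at $n$ implies, however ties are broken,

$$\mathbb E\mu_n(g_n=-1)\ge\delta/4.\tag{4}$$

Couple the labels with independent fair signs $\sigma_i\le Y_i$, independent of the $X_i$. Identifying a block with its union, define the nonnegative weights

$$W_H=\prod_{i:X_i\in H}(1+\theta\sigma_i),\qquad w_i=\frac1D\sum_{H\ni X_i}W_H,\qquad V=\Big(\frac1n\sum_iw_i^2\Big)^{1/2}.$$

Then $\mathbb EW_H=1$ and $\mathbb E[Y_iw_i]\ge\mathbb E[\sigma_iw_i]=\theta$. Condition on $X_i$ and take blocks $H,H'$ containing it. The conditional mean of $W_HW_{H'}$ is

$$(1+\theta^2)\Big(1+\frac{\theta^2|H\cap H'|}M\Big)^{n-1}\le2e^{|H\cap H'|/3}\le2\,(3/2)^{|H\cap H'|}.$$

By (D3), $\mathbb EV^2\le12<16$.

Consider the rounds $t\le T+1$ that begin with fewer than $\varepsilon n$ points deleted. Among them, let $t$ have the smallest $\beta_t$, and call this value $\beta$. At least $\varepsilon n$ indices have $t(i)$ among these rounds, so (2) gives $\Gamma_n(g_n)\ge\varepsilon\beta$.

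By (3) and (D2), every block satisfies $\Delta_t(H,+1)\le\beta N_t(H)+m$. Multiply by $W_H/D$ and sum over blocks:

$$\sum_{i\in R_t}Y_iw_i\le\beta\sum_iw_i+\frac mD\sum_HW_H .$$

By Cauchy–Schwarz, $\sum_iw_i\le nV$ and $\sum_{i\notin R_t}w_i\le n\sqrt\varepsilon\,V$. Therefore

$$\frac1n\sum_iY_iw_i\le(\beta+\sqrt\varepsilon)V+\frac m{nD}\sum_HW_H .$$

There are $MD/b$ blocks, so the last term has mean $mM/(nb)\le2C/\lambda=\theta/2$. Taking expectations gives

$$\theta\le4\sqrt{\mathbb E\beta^2}+\theta/4+\theta/2 .$$

Hence $\mathbb E\beta\ge\mathbb E\beta^2\ge\varepsilon$, and so $\mathbb E\Gamma_n(g_n)\ge\delta$. Since $\Gamma_n(g_n)\le\frac1n\sum_iY_i+2\mu_n(g_n=-1)$, claim (4) follows.

**Part 4: the case $m_n\to\infty$.** We construct one measure that has a design at infinitely many $n$. The basic configuration adapts the rectangle system and lifting of Pach and Tardos [2013].

*The configuration.* Fix $r$. The sites of level $\ell\in\{0,\dots,r\}$ are the products $I\times J$ of dyadic intervals of $\{0,\dots,2^r-1\}$ with $|I|=2^{r-\ell}$ and $|J|=2^\ell$. There are $(r+1)2^r$ sites in all. Each pair $(u,z)$ defines a block, consisting of the $b=r+1$ sites that contain it. Each site lies in $D=2^r$ blocks.

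To check (D3), draw $(u,z)$ and $(u',z')$ independently and uniformly from a site of level $\ell$. Their blocks share the site of level $\ell+j$ exactly when $u,u'$ agree in their first $j$ free binary digits. They share the site of level $\ell-j$ exactly when $z,z'$ do. So the overlap is $1+G+G'$, where $G,G'$ are independent and each is at least $j$ with probability at most $2^{-j}$. Thus

$$\mathbb E(3/2)^{1+G+G'}\le\tfrac32\Big(\sum_{j\ge0}2^{-j-1}(3/2)^j\Big)^2=6 .$$

Map $I\times J$ to the point $(\min I,\max I,\min J,\max J,0,\dots,0)\in\mathbb R^d$. The block of $(u,z)$ is then cut out by the box $\{x:x_1\le u\le x_2,\ x_3\le z\le x_4\}$.

Replace each point by a small closed cube within sup-distance $1/4$ of it, chosen so that the cubes have pairwise disjoint projections on every axis. Relax the four inequalities by $1/2$. Each box now contains the cubes of its block and misses all the others.

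*The measure.* Start from the unit cube, with $M_0=1$. Suppose stage $k-1$ consists of $M_{k-1}$ cubes with pairwise disjoint projections on every axis. Choose $n=n_k>n_{k-1}$ in the subsequence so large that, with $r=\lfloor\frac12\log n\rfloor$,

$$P:=M_{k-1}(r+1)2^r\le n/(2\lambda).$$

Inside each current cube choose $\lceil n/(\lambda P)\rceil\ge2$ subcubes with disjoint projections. Place a scaled copy of the configuration in each subcube. This produces $M_k\in[n/\lambda,2n/\lambda]$ cubes, again with disjoint projections.

Descend through the stages by choosing a child cube uniformly at each stage, and let $\mu$ be the law of the limit point. Every stage-$k$ cube has mass $1/M_k$. The blocks of all stage-$k$ copies form a design at $n_k$. For (D1), note that $b\ge\frac12\log n$. For (D2), intersect each box with the subcube containing its copy.

*From sample mass to true mass.* Let $n=n_k$ and $M=M_k$. Let $Z$ count the sites containing a sample point with $g_n=-1$, and let $n_c$ be the number of sample points in site $c$. Then

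$$n\mu_n(g_n=-1)\le\Big(Z\sum_cn_c^2\Big)^{1/2},\qquad\mathbb E\sum_cn_c^2\le n(1+\lambda).$$

By (4) and Cauchy–Schwarz, $\mathbb EZ\ge\delta^2n/(16(1+\lambda))$.

Because the projections are disjoint, a box splits at most $2d$ sites. By (2), $g_n$ is therefore constant on all but $2dn/m_n$ sites. Hence

$$\mathbb E\mu(g_n=-1)\ge\frac nM\Big(\frac{\delta^2}{16(1+\lambda)}-\frac{2d}{m_n}\Big).$$

This stays away from zero as $k\to\infty$, whatever the tie-breaking.

**Part 5: the case $m_n\le C$.** Let $X$ be uniform on the unit segment of the first axis. Cut the segment into $M=\lceil n/\lambda\rceil$ equal intervals, each a block by itself. For large $n$ this is a design with $b=D=1$, so (4) holds.

Boxes containing the same sample points have the same score. We may therefore break ties in favour of bodies that meet the segment in an interval $[X_{(i)},X_{(j)})$ between order statistics, where $X_{(n+1)}=1$. Then $g_n$ is constant on each spacing $[X_{(i)},X_{(i+1)})$.

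A spacing is shorter than $a/n$ with probability at most $a$. Taking $a=\delta/8$, we obtain $\mathbb E\mu(g_n=-1)\ge a(\delta/4-a)>0$. □

**Remark 5.2.** Recomputing confidence on the remaining data matters. Let $X$ be uniform on two points at which $\mathbb P(Y=1\mid X)$ equals $0.4$ and $0.9$. A box containing both has limiting confidence $0.65$, while the correct rule for the first point has $0.6$. Sorting all rules once by confidence therefore misclassifies the first point.

**Remark 5.3.** Anonymous [n.d.] requires each head to be the majority label of its whole body. Sufficiency in Theorem 5.1 survives this restriction. The proof of Theorem 7.1 applies (3) only to the rules $(C_j,\operatorname{sign}a_j)$. In Part 1 we may take $a_j$ to be the mean of $f$ on $C_j$ and discard boxes of zero mass or zero mean. By the strong law, the remaining rules obey the restriction for all large $n$.

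## 6 Model 3: Greedy covering with a data-driven charge

**Step 1.** Mine as in Model 2. Any class $\mathcal A$ may replace the boxes, and $s_n=0$ is allowed.

**Step 2.** Run the covering of Model 2 for each $\kappa\in\{1,2,4,\dots\}$ with $\kappa\le n$. Among the resulting lists, return a list $\hat g_n$ that maximizes

$$\Phi(g)=\Gamma_n(g)-12\sqrt{(T(g)+1)\Lambda_n/n},\tag{5}$$

where $T(g)$ is the number of rules in $g$.

**Theorem 6.1.** *For Model 3 the following hold, however ties are broken.*

*(i) With boxes as bodies, in any dimension, the procedure is strongly universally consistent if and only if $s_n\to0$.*

*(ii) For every class $\mathcal A$, every distribution, every $n\ge3$ and every $q$-step function $\bar f$,*

$$\mathbb EL(\hat g_n)-L^*\le\frac54\|f-\bar f\|+60\sqrt{\frac{q\Lambda_n\log n}n}+2qs_n.\tag{6}$$

*Proof.* Fix one of the values of $\kappa$ and let $g_n$ be the list it produces. On the event of Theorem 7.1,

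$$\Gamma(\hat g_n)\ge\Phi(\hat g_n)\ge\Phi(g_n).$$

So $\Gamma(\hat g_n)$ is at least the right side of (7).

**Part 1.** Suppose $s_n\to0$, and take $\kappa\in(\sqrt n/2,\sqrt n]$. Then $m_n/n\to0$ and $m_n/\log n\to\infty$, so Part 1 of the proof of Theorem 5.1 applies. If instead $s_n\ge a>0$ along a subsequence, every candidate list has at most $1/a$ rules, and Part 2 of that proof applies.

**Part 2.** Let $\rho=\sqrt{q\Lambda_n\log n/n}$. We may assume $\rho\le1$, since (6) is otherwise trivial. Then $\kappa^*=\sqrt{n\Lambda_n/(q\log n)}$ lies in $[1,n]$. Take $\kappa\in(\kappa^*/2,\kappa^*]$. Since $m\le ns_n+\kappa$,

$$\frac qn\Big(4m+\kappa\log\frac nm\Big)\le4qs_n+5\rho,\qquad\frac{49\Lambda_n}\kappa\le98\rho .$$

The right side of (7) is at most $1$ and every gain is at least $-1$. The exceptional event therefore costs at most $24/n^2$ in expectation. Using $\mathbb E\|f-\bar f\|_n\le\|f-\bar f\|$ and $\int|\bar f|\,d\mu\ge\Gamma^*-\|f-\bar f\|$, we get

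$$\Gamma^*-\mathbb E\Gamma(\hat g_n)\le(1+\sqrt2)\|f-\bar f\|+103\rho+4qs_n+24/n^2 .$$

Divide by two and use $\rho\ge n^{-1/2}$. □

**Remark 6.2.** Take $s_n=0$, and let the bodies be boxes that constrain at most $w$ coordinates. Then $\mathbb S_n\le(d(n+1)^2)^w$, and for fixed $w$ the running time is polynomial in both $n$ and $d$. Let $X$ have any law on $[0,1]^d$, and suppose

$$|f(x)-f(x')|\le B\sum_{j\in J}|x_j-x_j'|^{\alpha_j},\qquad|J|\le w,\quad0<\alpha_j\le1 .$$

Put $\tau=\sum_{j\in J}1/\alpha_j$. For $0<\epsilon\le1$, cut coordinate $j\in J$ into $\lceil\epsilon^{-1/\alpha_j}\rceil$ equal intervals. This gives $q\le2^w\epsilon^{-\tau}$ boxes and approximation error at most $Bw\epsilon$. Optimizing (6) over $\epsilon$ yields

$$\mathbb EL(\hat g_n)-L^*\le C_{B,w}\Big(\frac{\log(dn)\log n}n\Big)^{1/(2+\tau)} .$$

The procedure does not need to know $J$, $B$ or the $\alpha_j$. For a common exponent $\alpha$, this is the minimax rate $n^{-\alpha/(2\alpha+|J|)}$ up to logarithms [Yang, 1999]. The order $\sqrt{q/n}$ in (6) is likewise unavoidable, already for distributions on $q$ points [Devroye et al., 1996, Chapter 14].

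**Remark 6.3.** Reordering or pruning a list without increasing its training error cannot decrease $\Phi$. All positive results for Models 2 and 3 therefore remain valid after such post-processing. This includes minimizing the training error over all permutations of the selected rules.

## 7 Master Theorem

The theorem below holds for any class $\mathcal A$ and makes no assumption on the diameters of the bodies.

We use the Vapnik–Chervonenkis inequality in the following form [Devroye et al., 1996, Theorem 12.6]. Suppose a class of classifiers labels any $n$ points in at most $S$ ways. Then the probability that some member has training and true errors differing by more than $\epsilon$ is at most $8Se^{-n\epsilon^2/32}$.

**Theorem 7.1.** *Let $n\ge2$. Let $g_n$ be produced by the covering of Model 2 with bodies in $\mathcal A$, and fix a $q$-step function $\bar f$ with $q\ge1$. With probability at least $1-12/n^2$, both of the following hold.*

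*(i) $\Gamma(g)\ge\Phi(g)$ for every decision list $g$ with bodies in $\mathcal A$.*

*(ii) With the convention $1/0=\infty$,*

$$\Phi(g_n)\ge\int|\bar f|\,d\mu_n-\sqrt2\,\|f-\bar f\|_n-\frac qn\Big(4m+\kappa\log\frac nm\Big)-\min\Big\{20\sqrt{\frac{\Lambda_n}m},\ \frac{49\Lambda_n}\kappa\Big\}.\tag{7}$$

*Proof.* Write $r(T)=\sqrt{(T+1)\Lambda_n/n}$.

**Part 1: generalization.** Lists with $T$ rules label $n$ points in at most $2(2\mathbb S_n)^T$ ways. Apply the Vapnik–Chervonenkis inequality with $\epsilon=\sqrt{32}\,r(T)$, and note that $2\sqrt{32}<12$. Summing over $T$ shows that (i) fails with probability at most

$$\sum_{T\ge0}16(2\mathbb S_n)^T(2n^2\mathbb S_n)^{-(T+1)}\le\frac8{n^2-1}\le\frac{11}{n^2}.$$

**Part 2: comparing each point with its own cell.** Write $\bar f=\sum_ja_j\mathbf 1_{C_j}$. Let $y_j^*$ be the sign of $a_j$, with $y_j^*=1$ if $a_j=0$. Put $I_j=\{i:X_i\in C_j\}$, and for $i\in I_j$ define

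$$u_i=\#\{l\in I_j:t(l)\ge t(i)\}=N_{t(i)}(C_j).$$

Call $i$ *early* if $u_i\ge2m$. Fewer than $2m$ indices of $I_j$ are not early, because all of them are counted in $u_i$ for the one with the smallest $t(i)$.

For early $i\in I_j$, apply (3) to $(C_j,y_j^*)$ in round $t(i)$:

$$\beta_{t(i)}\ge\frac1{u_i}\sum_{l\in I_j,\ t(l)\ge t(i)}y_j^*Y_l-\frac\kappa{u_i}.\tag{8}$$

List $I_j$ in order of decreasing $t(i)$. The $k$-th index has $u_i\ge k$, so

$$\sum_{i\in I_j\text{ early}}\frac1{u_i}\le\int_0^n\frac{dx}{\max\{x,m\}}=1+\log\frac nm .$$

For $l\in I_j$ define

$$\omega_l=y_j^*\sum_{i\in I_j\text{ early},\ t(i)\le t(l)}\frac1{u_i},$$

and set $\omega_l=0$ outside $\bigcup_jI_j$. Sum (8) over the early indices and use $\beta_{t(i)}\ge0$ for all others. With (2), this gives

$$n\Gamma_n(g_n)\ge\kappa T+\sum_l\omega_lY_l-q\kappa\Big(1+\log\frac nm\Big).\tag{9}$$

**Part 3: two properties of the weights.** Exchanging the order of summation shows that $\sum_{l\in I_j}|\omega_l|$ equals the number of early indices in $I_j$. Hence

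$$\sum_l\omega_l\bar f(X_l)\ge n\int|\bar f|\,d\mu_n-2mq.\tag{10}$$

Next, let $i,i'$ range over the early indices of $I_j$. Exactly $\min\{u_i,u_{i'}\}$ indices $l\in I_j$ have $t(l)\ge\max\{t(i),t(i')\}$. Therefore

$$\sum_{l\in I_j}\omega_l^2=\sum_{i,i'}\frac1{\max\{u_i,u_{i'}\}}\le2\sum_i\frac{\#\{i':t(i')\ge t(i)\}}{u_i}\le2|I_j|.$$

The sets $I_j$ are disjoint, so

$$\sum_l\omega_l^2\le2n.\tag{11}$$

This bound holds for the weights defined by any sequence of bodies, greedy or not. By Cauchy–Schwarz it gives

$$\sum_l\omega_l(f-\bar f)(X_l)\ge-\sqrt2\,n\|f-\bar f\|_n.\tag{12}$$

**Part 4: the label noise.** Condition on $X_1,\dots,X_n$. The variables $\xi_l=Y_l-f(X_l)$ are then independent and centred, and each has range of length $2$.

The vector $\omega$ is determined by the traces of $A_1,\dots,A_T$ on the sample. For each $T$ it thus belongs to a set of at most $\mathbb S_n^T$ vectors, and this set does not depend on the labels. For each vector in the set, (11) and Hoeffding's inequality give

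$$\mathbb P\Big(\sum_l\omega_l\xi_l<-2n\,r(T)\Big)\le e^{-(T+1)\Lambda_n}.$$

Take a union bound over the vectors and over $T$. Except with probability $1/n^2$, the weights of the actual list satisfy

$$\sum_l\omega_l\xi_l\ge-2n\,r(T).\tag{13}$$

**Part 5: conclusion.** Substitute $Y_l=\bar f(X_l)+(f-\bar f)(X_l)+\xi_l$ in (9). Using (10), (12), (13) and $\kappa\le m$, we obtain

$$\Phi(g_n)\ge\int|\bar f|\,d\mu_n-\sqrt2\,\|f-\bar f\|_n-\frac qn\Big(3m+\kappa\log\frac nm\Big)-\Big(14r(T)-\frac{\kappa T}n\Big).$$

We bound the last bracket in two ways. Since $T+1\le2n/m$, it is at most $20\sqrt{\Lambda_n/m}$. For $\kappa>0$, we also have $14r(T)\le\kappa(T+1)/n+49\Lambda_n/\kappa$, so it is at most $qm/n+49\Lambda_n/\kappa$. Together these give (7). □

The leftover part of a cell can be an irregular set chosen by the data, and its empirical confidence need not be accurate in any particular round. The proof avoids estimating it. Summed over all points, the errors form one linear statistic whose coefficients obey (11) for every order of deletion.

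## 8 Related work

The closest work is Anonymous [n.d.], which formulates Model 1 and analyzes it through the shrinking-cell theorem of Lugosi and Nobel [1996]. AC procedures go back to CBA [Liu et al., 1998]. Rudin et al. [2013] prove generalization bounds for predictors built from association rules. Margot et al. [2021] prove weak consistency of rule-based regression without shrinking cells. They require coverage above $n^{-\alpha}$ with $\alpha<1/2$, together with significance and redundancy conditions on the selected rules.

The covering strategy of Model 2 is classical. Versions appear in Rivest [1987], CN2 [Clark and Niblett, 1989] and PRIM [Friedman and Fisher, 1999]. Practical implementations search for the next rule heuristically, whereas we assume an exact search. Kearns and Schapire [1994] analyze a greedy learner when the truth is a decision list with monotone probabilities. The charge $\kappa$ resembles the pessimistic error correction of Quinlan [1987], and (5) is structural risk minimization. We know of no earlier proof that covering by confidence is universally consistent, and of no sharp support threshold for it.

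Among tree methods, Devroye et al. [1996, Chapter 20] prove consistency of a greedy tree that splits by boxes to reduce the training error. Oracle inequalities are known for optimal dyadic trees [Scott and Nowak, 2006] and for general optimal trees [Xu et al., 2026]. These compare with tree partitions. Bound (6) compares with arbitrary disjoint boxes and is attained in polynomial time for fixed $d$. From dimension three on, refining a partition into boxes by a tree can require polynomially more cells [Hershberger et al., 2005]. The tree results also give faster rates under margin assumptions, which we do not obtain.

Several of our tools come from elsewhere. Spreading the score of a rule over the points it deletes follows the analysis of greedy set cover [Chvátal, 1979], and (11) is a discrete Hardy-type inequality. The geometry behind our lower bound is adapted from the $\varepsilon$-net construction of Pach and Tardos [2013]. Csikós et al. [2019] use related systems to bound the VC dimension of unions. A large VC dimension shows only that overfitting lists exist. To show that the greedy procedure finds one, we use product weights and a second-moment computation familiar from directed polymers [Bolthausen, 1989].

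| Procedure | Rule generation | Ordering | Condition for universal consistency |
|---|---|---|---|
| Model 1 | Connected unions of grid cells | Minimum training error | $s_n=O(v_n)$ and $s_n=o(K_nv_n)$; exact given $v_n\to0$, $nv_n\to\infty$ |
| Model 2, $\kappa=0$ | Boxes | Greedy by confidence | $s_n\to0$ and $ns_n/\log n\to\infty$; exact for $d\ge4$ |
| Model 3 | Boxes | Greedy with data-driven charge | $s_n\to0$; exact for all $d$ |

Table 1: The procedures analyzed in this paper.

## 9 Conclusion

We determined exactly which support thresholds make the finite connected union procedure universally consistent. We also showed that greedy covering is consistent without a grid, and that with a data-driven charge it needs only $s_n\to0$ and attains near-minimax rates. For Model 2 in dimensions $d\le3$, the logarithmic condition is shown here only to be sufficient.

## References

Anonymous. Consistency of associative classification based on decision lists. Manuscript, n.d.

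E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Communications in Mathematical Physics*, 123, 1989.

V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4, 1979.

P. Clark and T. Niblett. The CN2 induction algorithm. *Machine Learning*, 3, 1989.

M. Csikós, N. H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20, 2019.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

J. H. Friedman and N. I. Fisher. Bump hunting in high-dimensional data. *Statistics and Computing*, 9, 1999.

J. Hershberger, S. Suri, and C. D. Tóth. Binary space partitions of orthogonal subdivisions. *SIAM Journal on Computing*, 34, 2005.

M. J. Kearns and R. E. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48, 1994.

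B. Liu, W. Hsu, and Y. Ma. Integrating classification and association rule mining. In *Proceedings of KDD*, 1998.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *The Annals of Statistics*, 24, 1996.

V. Margot, J.-P. Baudry, F. Guilloux, and O. Wintenberger. Consistent regression using data-dependent coverings. *Electronic Journal of Statistics*, 15, 2021.

J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26, 2013.

J. R. Quinlan. Simplifying decision trees. *International Journal of Man-Machine Studies*, 27, 1987.

R. L. Rivest. Learning decision lists. *Machine Learning*, 2, 1987.

C. Rudin, B. Letham, and D. Madigan. Learning theory analysis for association rules and sequential event prediction. *Journal of Machine Learning Research*, 14, 2013.

C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52, 2006.

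Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

Y. Yang. Minimax nonparametric classification. Part I: Rates of convergence. *IEEE Transactions on Information Theory*, 45, 1999.
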